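# ON THE SHARP MODULUS OF CONTINUITY OF SUBADDITIVE DIFFERENCES IN QUASIDIFFERENTIABLE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multiplier rules for quasidifferentiable programs are often written with the Demyanov difference of compact convex sets. This operation inverts Minkowski addition, cancels common summands, and is positively homogeneous and subadditive, but it is discontinuous in the Hausdorff metric. We determine how continuous an operation with these algebraic properties can be in $R^n$, $n\ge2$. On subsets of the unit ball, its modulus of continuity exceeds $\frac{n-1}{5}\varepsilon\log(1/\varepsilon)$ for all small $\varepsilon$. Conversely, we construct such an operation with modulus at most $C_n\varepsilon(1+\log(1/\varepsilon))$. No antisymmetric operation of this kind is continuous. For continuous, uniformly directionally differentiable data, Fritz John conditions hold with the new operation, and the stability of their residual has the best order possible in this class of operations.

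**AMS Subject Classification:** 49J52, 52A20, 90C30, 90C31

**Key Words:** quasidifferentiable functions, Demyanov difference, Hausdorff metric, sublinear operators, Fritz John conditions

## 1. Introduction

A quasidifferential in the sense of Demyanov and Rubinov [4] is a pair of compact convex sets. The difference introduced by Demyanov [2] turns the pair into a single set, the Demyanov sum, and Gao [7] used this set to state Fritz John conditions. See Ioffe [8] for the related rule with Michel–Penot subdifferentials, and Dolgopolik [6] for later conditions that keep both sets of the pair.

Xia, Song and Zhang [17] derived Gao's conditions from Ekeland's principle. Their proof combines the algebraic rules of the difference, above all its subadditivity, with upper semi-continuity of the Demyanov sum. The second ingredient has to be assumed, and the difference itself is not even continuous in the Hausdorff metric, see Diamond et al [5]. An arbitrarily small error in a quasidifferential can therefore change the Fritz John inclusion by a fixed amount. We ask how far this can be repaired by choosing another subadditive difference.

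Without subadditivity the answer is known. The space of compact convex sets is an absolute Lipschitz retract, see Lindenstrauss [11], Przesławski and Yost [13] and, for sharp universal constants, Kovalev [10]. Retracting the difference of two support functions thus gives a Lipschitz subtraction. The differences of Baier and Farkhi [1] and of Nurminski and Uryasev [12] keep a linear calculus, but their values are no longer single convex sets. We know of no earlier convex-valued difference that is both subadditive and continuous for $n\ge 2$.

We prove that such a difference exists in each dimension $n\ge2$, that it is never Lipschitz, and that the optimal order of its modulus of continuity on bounded sets is exactly $\varepsilon\log(1/\varepsilon)$. The order is sharp for each fixed $n$. The best constant grows at least linearly with $n$, and we do not determine its exact growth.

Section 2 contains the lower bound and shows that antisymmetry must be given up. Section 3 constructs a sublinear operator that makes Lipschitz functions convex. Section 4 derives from it a difference attaining the lower bound in order. Section 5 treats the resulting Fritz John and KKT conditions and their stability.

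## 2. Lower Bounds for Subadditive Differences

Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, $B$ is the closed unit ball, and $\mathcal K$ is the family of nonempty compact convex subsets of $R^n$. The support function of $U\in\mathcal K$ is $\delta^*(\cdot|U)$, and
$$\|U\|=\max_{u\in U}|u|,\qquad d_H(U,V)=\max_{|x|=1}|\delta^*(x|U)-\delta^*(x|V)|.$$
The Demyanov difference $U\dot-V$ is the closed convex hull of the vectors $\nabla\delta^*(x|U)-\nabla\delta^*(x|V)$, taken wherever both gradients exist.

**Definition 2.1.** A mapping $\ominus:\mathcal K\times\mathcal K\to\mathcal K$ is a *subadditive difference* if

(D1) $U\ominus\{0\}=U$;

(D2) $(U+W)\ominus(V+W)=U\ominus V$;

(D3) $\lambda U\ominus\lambda V=\lambda(U\ominus V)$ for $\lambda\ge0$;

(D4) $(U_1+U_2)\ominus(V_1+V_2)\subseteq(U_1\ominus V_1)+(U_2\ominus V_2)$.

The Demyanov difference is an example. Conditions (D2)–(D4) are three of its four rules listed in [17, Lemma 2.2]. The remaining one is antisymmetry, $V\ominus U=-(U\ominus V)$.

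Let $X$ be the vector space of differences of finite sublinear functions on $R^n$.

**Lemma 2.1.** *The formula $P\big(\delta^*(\cdot|U)-\delta^*(\cdot|V)\big)=\delta^*(\cdot|U\ominus V)$ gives a bijection between subadditive differences and mappings $P:X\to X$ such that*

(P1) *$Pf$ is a sublinear function for each $f$;*

(P2) *$f\mapsto Pf(x)$ is a sublinear functional for each $x$;*

(P3) *$Ph=h$ for each sublinear function $h$.*

*Moreover, $Pf\ge f$, and $P(f+l)=Pf+l$ for linear $l$.*

*Proof.* If $U+V'=U'+V$, then (D2) gives $U\ominus V=(U+V')\ominus(V+V')=U'\ominus V'$. So $P$ is well defined, and the other axioms translate directly. If $f=h_1-h_2$ with $h_1,h_2$ sublinear, then $h_1=P(f+h_2)\le Pf+h_2$. The last assertion follows from (P2) and $P(\pm l)=\pm l$. □

The *modulus* of $\ominus$ is
$$\omega(\varepsilon)=\sup\{\|U\ominus V\| : U,V\subseteq B,\ d_H(U,V)\le\varepsilon\}.$$
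Since $V\ominus V=\{0\}$, we have $\|U\ominus V\|=d_H(U\ominus V,V\ominus V)$. Conversely, $Pf-Pg\le P(f-g)$ shows that
$$d_H(U\ominus V,U'\ominus V')\le2\omega(\varepsilon)\tag{2.1}$$
whenever the four sets lie in $B$ and $d_H(U,U'),d_H(V,V')\le\varepsilon$. Thus $\omega$ is the modulus of continuity of $\ominus$ on subsets of $B$, up to a factor 2.

**Theorem 2.1.** *For every subadditive difference, every integer $m\ge1$ and $0<\varepsilon\le(n^2m2^m)^{-1}$,*
$$\omega(\varepsilon)\ge\frac{\sqrt2}{10}(n-1)m\varepsilon .$$
*Consequently,*
$$\liminf_{\varepsilon\downarrow0}\frac{\omega(\varepsilon)}{\varepsilon\log(1/\varepsilon)}\ge\frac{\sqrt2\,(n-1)}{10\log2}>\frac{n-1}5 .$$

*Proof.* Put $r_k=2^{k-m}/\sqrt n$ for $0\le k\le m$. We define a finite martingale in $R^n$ starting at $z_0=(0,\dots,0,1)$. Its times are the pairs $(i,k)$ with $1\le i<n$ and $1\le k\le m$, in lexicographic order. At time $(i,k)$ the current value $t$ of the $i$-th coordinate is replaced by $\pm r_k$ with probabilities $(1\pm t/r_k)/2$. Call the new position $z_{ik}$. The final position $z_*$ satisfies $|z_*|\le\sqrt2$.

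Next we attach to each position $z$ in the tree of this martingale a linear functional $\mu$ on $X$ with $\mu(f)\le Pf(z)$ for all $f$. The splitting device is of the kind used by Strassen [16]. At the root take $\mu_0(f)=f(z_0)$. If $z$ splits as $\lambda z^++(1-\lambda)z^-$, then (P1) gives
$$\mu(f)\le\lambda Pf(z^+)+(1-\lambda)Pf(z^-).$$
Apply the Hahn–Banach theorem to the diagonal of $X\times X$. It yields $\mu=\lambda\mu^++(1-\lambda)\mu^-$ with $\mu^\pm(f)\le Pf(z^\pm)$. The functionals $\mu_{ik}$ obtained in this way form a martingale. Let $\mu_*$ be its last term.

Define sublinear functions
$$h^\pm_{ik}(x)=\max\Big\{\pm\frac{x_i}{r_k},\ \frac{3|x_i|}{r_k}+\frac4{r_0}\sum_{i<j<n}|x_j|-4x_n\Big\},$$
and put $\psi_{ik}=h^+_{ik}-h^-_{ik}$. At $z_{ik}$ the second entry of the maximum equals $-1$. Hence $h^\pm_{ik}(z_{ik})=\pm\zeta$, where $\zeta$ is the sign of the $i$-th coordinate, and $\mathbb E\zeta=0$.

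By (P3), $\mu_{ik}(h^\pm_{ik})\le\pm\zeta$. The left side has expectation $h^\pm_{ik}(z_0)=0$, so equality holds. Thus $|\mu_{ik}(\psi_{ik})|=2$, and Jensen's inequality gives $\mathbb E|\mu_*(\psi_{ik})|\ge2$. Summing, we find an outcome and signs $s_{ik}$ such that $f=\sum s_{ik}\psi_{ik}$ satisfies
$$Pf(z_*)\ge\mu_*(f)\ge2(n-1)m.\tag{2.2}$$

We claim that $|f(x)|\le10|x|$. One always has $|\psi_{ik}(x)|\le2|x_i|/r_k$. If $\psi_{ik}(x)\ne0$, the second entry of the maximum is less than $|x_i|/r_k$, so
$$|x_i|/r_k<2x_n,\qquad\sum_{i<j<n}|x_j|<r_0x_n .$$
Take the least $i$ for which some $\psi_{ik}(x)$ is nonzero. The nonzero terms with this $i$ are dominated by a geometric series of sum at most $8x_n$. The terms with larger first index contribute at most $(2/r_0)\sum_{i<j<n}|x_j|\le2x_n$. This proves the claim.

Each $h^\pm_{ik}$ is the support function of a polytope of norm at most $4\sqrt n/r_0=4n2^m$. Hence $f=\delta^*(\cdot|U)-\delta^*(\cdot|V)$ with $\|U\|,\|V\|\le4n^2m2^m$ and $d_H(U,V)\le10$. By (2.2), $\|U\ominus V\|\ge\sqrt2(n-1)m$. Multiplying both sets by $\varepsilon/10$ proves the first assertion. The largest permitted $m$ is asymptotic to $\log(1/\varepsilon)/\log2$, which proves the second. □

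**Theorem 2.2.** *A subadditive difference satisfying $\{0\}\ominus V=-V$ for all $V$ is discontinuous. In particular, every antisymmetric subadditive difference is discontinuous.*

*Proof.* The hypothesis says that $P(-h)(x)=h(-x)$ for sublinear $h$. Write $(s,t)$ for the first two coordinates; all points below have their other coordinates zero. For $\eta>0$ put
$$g_\pm=\max\{0,\pm t-\eta s\},\qquad k_\pm=\max\{0,\pm t\},\qquad f_\pm=g_\pm-k_\pm .$$
Let $N_\pm$ be the Lipschitz constant of $Pf_\pm$. Since $Pf_\pm(1,0)\le g_\pm(1,0)+k_\pm(-1,0)=0$, we have $Pf_\pm(1,\mp\eta)\le\eta N_\pm$.

The function $u=2g_++2g_--|t|$ equals $2f_\pm+2g_\mp\pm t$ for either choice of sign. Therefore $Pu(1,\mp\eta)\le2\eta N_\pm-\eta$, and
$$0=2u(1,0)\le Pu(1,-\eta)+Pu(1,\eta)\le2\eta(N_++N_--1).$$
Here $N_\pm=\|U_\pm\ominus V_\pm\|$ for the segments $U_\pm=[0,(-\eta,\pm1)]$ and $V_\pm=[0,(0,\pm1)]$. As $\eta\downarrow0$, continuity would give $N_\pm\to0$, which is impossible. □

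## 3. On the Sublinear Convexification of Lipschitz Functions

Let $D=\{x:|x|<2\}$. We shall assign to each Lipschitz function $f$ a convex majorant $Tf$ on $D$ that depends sublinearly on $f$. It will be a supremum of affine functions, each defined on its own region. Convexity will hold because each of them can be continued from any boundary point of its region in $D$. The supremum over chains is modelled on Rockafellar's construction for cyclically monotone mappings [15, Theorem 24.8].

The letter $C$ denotes constants depending only on $n$. Fix $0<\varepsilon\le1$, put
$$K(t)=\min\{t,\varepsilon\},$$
and let $\mathcal F_\varepsilon$ be the class of 1-Lipschitz functions with $|f|\le\varepsilon$ on $R^n$. The number $\varepsilon$ enters only the estimates, never the construction.

Write $\hat x=(1,x)\in R^{1+n}$. For $Y=(w,y)$ with *weight* $w>0$, put $[Y]=y/w$ and $\hat F(Y)=wF(y/w)$. If $F$ is convex, then $\hat F$ is convex and positively homogeneous. A random vector $Y$ is *admissible* if $0<w\le10$ and $[Y]\in D$ almost surely. For such $Y$ and continuous $F:R^n\to R$, define
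$$S_YF(x)=\mathbb E\big[\hat F(\hat x+Y)-\hat F(Y)\big]=\mathbb E\Big[(1+w)F\Big(\frac{x+y}{1+w}\Big)-wF\Big(\frac yw\Big)\Big].$$

Given independent admissible $Y_i,\dots,Y_n$ of weights at most 9, put
$$W_n=Y_n,\qquad W_j=Y_j+\frac{W_{j+1}}{1+\operatorname{weight}(W_{j+1})}\quad(i\le j<n).$$
We call $W=W_i$ their *merger*. Every $W_j$ is admissible, and $[W]$ is a convex combination of $[Y_i],\dots,[Y_n]$.

**Lemma 3.1.** (1) *$S_Y$ is linear, fixes affine functions and does not increase Lipschitz constants. If $[Y]$ lies in a convex set $G$, then $\sup_G|S_YF|\le21\sup_G|F|$. If $[Y]=x$, then $S_YF(x)=F(x)$.*

(2) *For a quadratic polynomial $q$, the function $S_Yq-\beta q$ is affine, where $\beta=\mathbb E(1+w)^{-1}\in[1/11,1]$.*

(3) *If $h$ is convex, then $S_Yh$ is convex and $S_Yh\le h$. Moreover, for $Z$ of positive weight, $0<\lambda\le1$, $u\ge0$ and $Z'=\lambda Z+u\hat x$,*
$$\hat h(\hat x+Z)-\hat h(Z)\le\hat h(\hat x+Z')-\hat h(Z').\tag{3.1}$$

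(4) *If $h$ is convex and $W$ is the merger of $Y_i,\dots,Y_n$, then $S_{Y_n}\cdots S_{Y_i}h\le S_Wh$.*

*Proof.* Parts (1), (2) and the first sentence of (3) follow from the definition. The two sides of (3.1) are the slopes of the convex function $s\mapsto\hat h(Z+s\hat x)$ over $[0,1]$ and $[u/\lambda,(u+1)/\lambda]$, respectively.

For (4), let $Y,Z$ be independent and admissible, and let $w$ be the weight of $Z$. Direct substitution gives
$$S_ZS_Yh(x)=\mathbb E\big[\hat h(\hat x+Z+(1+w)Y)-\hat h(Z+wY)-\hat h(Y)\big].$$
Use $\hat h(Z+wY)+\hat h(Y)\ge\hat h(Z+(1+w)Y)$, and then (3.1) with $\lambda=1/(1+w)$ and $u=0$. The result is $S_ZS_Yh\le S_{Y+Z/(1+w)}h$. By downward induction, applied to the convex function $S_{Y_i}h$,
$$S_{Y_n}\cdots S_{Y_i}h\le S_{W_{i+1}}S_{Y_i}h\le S_{W_i}h.\qquad\square$$

A random vector with law $\rho$ is *smooth along* $A\subseteq R^{1+n}$ if, for all $u,v\in A$, the distributions $\partial_u\rho$ and $\partial_u\partial_v\rho$ are measures of total variation at most 1. Directions in $R^n$ are identified with vectors of weight zero. We write $\operatorname{aco}$ for the absolutely convex hull. The letter $\tau$, with any indices, denotes a new independent copy of the sum of two independent variables uniform on $(0,2)$.

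**Lemma 3.2.** (1) *$\tau v$ is smooth along $\{v\}$.*

(2) *If $Y$ is smooth along $A$, then $\lambda Y$ is smooth along $\lambda\operatorname{aco}A$ for every constant $\lambda>0$.*

(3) *If independent $Y,Z$ are smooth along $A,A'$ respectively, then $Y+Z$ is smooth along $A\cup A'$.*

(4) *If an admissible $Y=(w,y)$ is smooth along $A\subseteq R^n$, then $Y/(1+w)$ is smooth along $A/11$.*

*Proof.* The first and second derivatives of the triangular density of $\tau$ have total variation 1, which gives (1). Part (2) follows from scaling and bilinearity, and (3) from differentiating a convolution. In (4), the derivatives of the new law are the images of $(1+w)\partial_u\rho$ and $(1+w)^2\partial_u\partial_v\rho$ under $Y\mapsto Y/(1+w)$, because $w$ is constant along $u$ and $v$. □

**Definition 3.1.** Consider an orthonormal basis $e_1,\dots,e_n$, numbers $1\ge a_1\ge\dots\ge a_n>0$, points $c_j$, sets $A_j\subseteq R^n$, and independent admissible vectors $Y_j$ of weights at most 9, for $j=1,\dots,n$. Let $L_j=\operatorname{span}(e_1,\dots,e_j)$, let $\pi_j$ be the orthogonal projection onto $L_{j-1}^\perp$, and put
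$$r_j=12^ja_j,\qquad H_j=\operatorname{aco}(A_1\cup\dots\cup A_j),$$
$$G_j=\{x\in D:|\pi_l(x-c_l)|\le r_l\ \text{ for all } l\le j\}.$$
These data form a *state* if, for every $j$,

(S1) $c_j\in G_j$ and $[Y_j]\in G_j$ almost surely;

(S2) $Y_j$ is smooth along $A_j\cup\{\hat c_j\}$;

(S3) $a_je_j\in H_j$.

The convex sets $G_j$ decrease with $j$, and
$$|\langle x-z,e_j\rangle|\le|\pi_j(x-z)|\le2r_j\qquad(x,z\in G_j).\tag{3.2}$$

**Definition 3.2.** Suppose that $x\in G_n$ and $|\pi_i(x-c_i)|=r_i$. Let $W$ be the merger of $Y_i,\dots,Y_n$, and put $\theta=11^{-n}/n$. A *step of level $i$ at $x$* keeps all data of index less than $i$ and sets
$$c_i'=x,\qquad a_i'=2a_i,\qquad e_i'=\pi_i(x-c_i)/r_i,\qquad Y_i'=\tfrac12W+\tau_i\hat x,$$
$$A_i'=\{(x-c_i)/3\}\cup11^{-n}(A_i\cup\dots\cup A_n).$$
For $j>i$ it sets
$$c_j'=x,\qquad a_j'=\theta a_j,\qquad Y_j'=\tau_j\hat x,\qquad A_j'=\{0\},$$
and chooses successively a unit vector $e_j'\in L_j$ orthogonal to $e_1',\dots,e_{j-1}'$. Such a vector exists because $\dim L_j=j$.

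**Lemma 3.3.** *A step produces a state, and $x\in G_n'$.*

*Proof.* If $i=1$, then $12a_1=|x-c_1|<4$, so $a_1'\le1$. If $i>1$, then $r_i\le|\pi_{i-1}(x-c_i)|\le2r_{i-1}$ by (3.2), so $a_i'\le a_{i-1}$. Thus the $a_j'$ are correctly ordered. The new weights are at most $5+4=9$.

We have $\pi_i'=\pi_i$ and $r_i'=2r_i$, so (3.2) gives $G_i\subseteq G_i'$. Also $[Y_i']\in G_i$ by convexity, and $x$ lies in every $G_j'$. This proves (S1).

By Lemma 3.2, $Y_i'$ is smooth along the absolutely convex hull of
$$\{\hat x,\hat c_i/2\}\cup11^{-n}(A_i\cup\dots\cup A_n).$$
This hull contains $(\hat x-\hat c_i)/3$. So (S2) holds for index $i$, and for larger indices it is Lemma 3.2(1).

Finally,
$$a_i'e_i'=\frac6{12^i}\cdot\frac{x-c_i}3-\sum_{j<i}\frac{2\langle x-c_i,e_j\rangle}{12^ia_j}\,a_je_j .$$
By (3.2), the absolute values of the coefficients add up to at most $\frac12+\frac4{11}<1$. Hence $a_i'e_i'\in H_i'$. For $j>i$, expansion in $e_1,\dots,e_j$ gives $a_je_j'\in nH_n$. Hence $a_j'e_j'\in11^{-n}H_n\subseteq H_i'$, and (S3) holds. □

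**Lemma 3.4.** *There is no infinite sequence of consecutive steps. In a finite one, let $\alpha_k$ be the value of $a_i$ just before the $k$-th step, where $i$ is the level of that step. Then*
$$\sum_kK(\alpha_k)\le C\varepsilon(1+\log(1/\varepsilon)).$$

*Proof.* Choose $M>1$ with $\log(1/\theta)/(M-1)\le\log2-\frac12$. For a positive nondecreasing function $\varphi$, put
$$\Phi=\sum_{j=1}^nM^{n-j}\int_{a_j}^1\varphi(t)\frac{dt}t\ge0 .$$
A step of level $i$ decreases $\Phi$ by at least
$$\varphi(a_i)\Big(M^{n-i}\log2-\log(1/\theta)\sum_{j>i}M^{n-j}\Big)\ge\tfrac12\varphi(a_i).$$
The choice $\varphi=1$ gives the first assertion. The choice $\varphi=K$ gives the second, since $\int_0^1K(t)\,dt/t=\varepsilon(1+\log(1/\varepsilon))$. □

For a given state and function $f$, write
$$S_j=S_{Y_j},\qquad F_0=f,\qquad F_i=S_i\cdots S_1f,\qquad q_j(z)=\langle z-c_j,e_j\rangle^2/r_j^2 .$$

**Lemma 3.5.** *There is a constant $C$ with the following property. If $f\in\mathcal F_\varepsilon$ and $Q_i=C\sum_{j\le i}K(a_j)q_j$, then both functions $Q_i\pm F_i$ are convex on every translate of $L_i$.*

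*Proof.* Mollification preserves $\mathcal F_\varepsilon$, and the conclusion passes to uniform limits. So we may assume that $f$ is smooth. Write $Y_j=(w_j,y_j)$ and $m_j=\prod_{j<l\le i}(1+w_l)\in[1,11^n]$. By induction,
$$F_i(x)=\mathbb E\Big[m_0\,f\Big(\frac{x+\sum_{j=1}^im_jy_j}{m_0}\Big)\Big]+\text{const}.$$
A derivative of the integrand in $x$ along $u\in A_j$ equals $m_j^{-1}$ times its derivative in $y_j$ along $u$. The weights are constant along $u$, so this derivative can be moved onto the law of $Y_j$. Independence, (S2) and bilinearity then give
$$|\partial_u\partial_vF_i|\le11^n\varepsilon,\qquad|\partial_u\partial_eF_i|\le1\qquad(u,v\in H_i,\ |e|=1).$$
In the second estimate the derivative along $e$ is left on $f$. By (S3), for $j\le l\le i$,
$$|\partial_{e_j}\partial_{e_l}F_i|\le\frac{11^nK(a_l)}{a_ja_l}\le\frac{11^n\sqrt{K(a_j)K(a_l)}}{a_ja_l}.$$
The Cauchy–Schwarz inequality now yields $|\partial_v^2F_i|\le n11^n\sum_{j\le i}K(a_j)\langle v,e_j\rangle^2/a_j^2$ for $v\in L_i$. □

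In particular $F_n$ is both semiconvex and semiconcave, and hence differentiable. Its values on $D$ depend only on $f|_D$. Scaling and truncation therefore show that $F_n$ is differentiable on $D$ for every Lipschitz $f$.

Let $\ell[f]$ be the tangent affine function of $F_n$ at $c_n$. It depends linearly on $f$, and $\ell[h]\le h$ for convex $h$. Let $b_j$ be the tangent affine function of $S_n\cdots S_{j+1}q_j$ at $c_n$. For $f\in\mathcal F_\varepsilon$, Lemma 3.5 gives
$$|F_n(x)-\ell[f](x)|\le C\sum_{j=1}^nK(a_j)\frac{\langle x-c_n,e_j\rangle^2}{r_j^2}.\tag{3.3}$$
Since $0\le q_j\le1$ on $G_j$, Lemma 3.1(1),(2), together with (3.2) and (3.3), implies
$$|\ell[f]|\le C\varepsilon,\qquad|b_j|\le\Gamma:=21^n+4\qquad\text{on }G_n.\tag{3.4}$$

**Lemma 3.6.** *For a step of level $i$ at $x$, put*
$$\Delta(f)=\ell'[f](x)-\ell[f](x),\qquad p_j=b_j'(x)-b_j(x)\quad(j<i),$$
*where primes refer to the new state. Then $\Delta(h)\ge0$ for convex Lipschitz $h$, $0\le p_j\le2\Gamma$, and*
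$$|\Delta(f)|\le C\Big(K(a_i)+\sum_{j<i}K(a_j)p_j\Big)\qquad(f\in\mathcal F_\varepsilon).\tag{3.5}$$

*Proof.* Put $S=S_n\cdots S_i$ and
$$\Lambda_1(F)=SF(x)-SF(c_n)-\langle\nabla SF(c_n),x-c_n\rangle,\qquad\Lambda_2(F)=S_{Y_i'}F(x)-SF(x).$$
The first functional is defined when the gradient exists, and the second for all continuous $F$. By Lemma 3.1, both vanish on affine functions and are nonnegative on convex functions. For $\Lambda_2$ this uses $SF(x)\le S_WF(x)\le S_{Y_i'}F(x)$.

Since $c_n'=x$ and $[Y_j']=x$ for $j>i$,
$$\Delta(f)=(\Lambda_1+\Lambda_2)(F_{i-1}),$$
$$p_j=(\Lambda_1+\Lambda_2)(S_{i-1}\cdots S_{j+1}q_j)\ge11^{-n}(\Lambda_1+\Lambda_2)(q_j)\ge0 .\tag{3.6}$$
Together with (3.4), this proves everything except (3.5).

By Lemma 3.1(2), $\Lambda_1(q_j)\ge11^{-n}\langle x-c_n,e_j\rangle^2/r_j^2$. Use this for the terms $j<i$ of (3.3), and use (3.2) for the others. We obtain
$$|\Lambda_1(F_{i-1})|\le CK(a_i)+C\sum_{j<i}K(a_j)\Lambda_1(q_j).$$

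Let $\Pi$ be the orthogonal projection onto $c_i+L_{i-1}$. Then $Q_{i-1}\circ\Pi=Q_{i-1}$, so the functions $Q_{i-1}\pm F_{i-1}\circ\Pi$ are convex by Lemma 3.5. Hence
$$|\Lambda_2(F_{i-1}\circ\Pi)|\le\Lambda_2(Q_{i-1})=C\sum_{j<i}K(a_j)\Lambda_2(q_j).$$
On $G_i$ we have
$$|F_{i-1}-F_{i-1}\circ\Pi|\le\min\{r_i,\,2\cdot21^n\varepsilon\}\le CK(a_i).$$
The set $G_i$ contains $x$, $[Y_i']$ and all $[Y_j]$ with $j\ge i$. So Lemma 3.1(1) gives $|\Lambda_2(F_{i-1}-F_{i-1}\circ\Pi)|\le CK(a_i)$. Adding the three estimates and using (3.6) proves (3.5). □

Lemma 3.4 controls the first term of (3.5). The other terms can accumulate without bound, because arbitrarily many steps may take place at very small scales. We damp them by weights that decay exponentially with the later jumps. A similar damping appears in Jones' solution of the $\bar\partial$-equation [9].

**Theorem 3.1.** *There is a mapping $T$ from the Lipschitz functions on $R^n$ to the finite convex functions on $D$, commuting with orthogonal changes of variable, such that*

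(1) *$f\mapsto Tf(x)$ is sublinear for each $x\in D$;*

(2) *$Tf\ge f$ on $D$, with equality if $f$ is convex;*

(3) *for every $0<\varepsilon\le1$, if $f$ is 1-Lipschitz and $|f|\le\varepsilon$ on $D$, then $Tf\le C\varepsilon(1+\log(1/\varepsilon))$.*

*Proof.* A *chain* is a sequence of states $\sigma_0,\dots,\sigma_N$, $N\ge0$, in which $\sigma_k$ is obtained from $\sigma_{k-1}$ by a step of level $i_k$ at a point $x_k$. A superscript $k$ refers to $\sigma_k$ or to the $k$-th step. The *domain* of the chain is $G_n^N$.

For $x$ in the domain, put $x_{N+1}=x$ and $\nu=1/(2n\Gamma)$, and define
$$\xi_k(x)=\prod_{l=k}^N\Big(1+\nu\sum_{j<\min\{i_k,\dots,i_l\}}\big[b_j^l(x_{l+1})-b_j^l(x_l)\big]\Big),$$
$$v(f;x)=\ell^N[f](x)-\sum_{k=1}^N\xi_k(x)\Delta^k(f).$$
Since $x_l,x_{l+1}\in G_n^l$, every factor of $\xi_k$ is positive by (3.4). Only the last factor depends on $x$. Thus $v(f;x)$ is affine in $x$ and linear in $f$, and it depends only on $f|_D$. Set
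$$Tf(x)=\sup\{v(f;x):\text{ chains whose domain contains }x\}.$$
The class of chains is invariant under orthogonal mappings. Property (1) will follow once the supremum is shown to be finite and taken over a nonempty set.

*Proof of* (2). For convex $h$, Lemma 3.6 gives $v(h;x)\le\ell^N[h](x)\le h(x)$.

For the inequality $Tf\ge f$, fix $x\in D$ and an orthonormal basis. For small $\eta>0$ take $c_j=x$, $a_j=2^{-j}\eta$, and
$$Y_1=(1+\tau_1)\hat x+\sum_{j=1}^n\tau_j'a_je_j,\qquad A_1=\{a_1e_1,\dots,a_ne_n\}.$$
For $j>1$ take $Y_j=\tau_j\hat x$ and $A_j=\{0\}$. Since $|[Y_1]-x|\le8a_1$, these data form a state. The chain consisting of this state alone has $v(f;x)=S_{Y_1}f(x)$, which tends to $f(x)$ as $\eta\downarrow0$.

*Proof of* (3). After truncation we may assume that $f\in\mathcal F_\varepsilon$. By (3.4) and (3.5),
$$|v(f;x)|\le C\varepsilon+C\sum_k\xi_kK(\alpha_k)+C\sum_{j}\sum_{k:\,i_k>j}K(a_j^k)\,\xi_k\,p_j^k .\tag{3.7}$$

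Call a maximal interval of indices $k$ with $i_k>j$ a *$j$-run*. If $k$ lies in a $j$-run with last index $k^*$, put $t_{jk}=\sum_{l=k+1}^{k^*}p_j^l\ge0$. Summation by parts gives
$$\sum_{l=k}^{k^*}\big[b_j^l(x_{l+1})-b_j^l(x_l)\big]=b_j^{k^*}(x_{k^*+1})-b_j^k(x_k)-t_{jk}\le2\Gamma-t_{jk}.$$
These are exactly the terms with index $j$ in the product $\xi_k$. From $1+s\le\exp s$ we obtain
$$\xi_k\le3\exp\Big(-\nu\sum_{j<i_k}t_{jk}\Big)\le3 .$$
Now $0\le\nu p_j^k\le1$, and $s\le2(1-\exp(-s))$ on $[0,1]$. Therefore, summing over one $j$-run,
$$\sum_k\xi_kp_j^k\le\frac6\nu\sum_k\Big[\exp(-\nu t_{jk})-\exp\big(-\nu(t_{jk}+p_j^k)\big)\Big]\le\frac6\nu,$$
because the last sum telescopes.

The number $a_j$ is constant during a $j$-run. A run that does not end at $N$ is followed by a step $k$ of level at most $j$, and for that step $\alpha_k\ge a_j$. Hence the sum of $K(a_j)$ over all $j$-runs is at most $\varepsilon+\sum_kK(\alpha_k)$. Thus (3.7) gives
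$$|v(f;x)|\le C\Big(\varepsilon+\sum_kK(\alpha_k)\Big),$$
and Lemma 3.4 proves (3). By scaling, $Tf$ is bounded on $D$ for every Lipschitz $f$.

*Proof of convexity.* Suppose that a chain is extended by a step at a point $x'$ of its domain. At $x'$ all new factors equal 1, and the new term $\Delta^{N+1}(f)$ cancels the change of $\ell[f]$. So the extension does not change $v(f;x')$.

Let $J\subset D$ be a closed segment, and let $u$ be the affine function on $J$ that agrees with $Tf$ at the ends of $J$. Take $x\in J$ and a chain whose domain contains $x$. This domain meets $J$ in a closed segment. At one of its ends, $x'$, the affine function $v(f;\cdot)-u$ is at least as large as at $x$.

If $x'$ is not an end of $J$, then one of the inequalities defining the domain is an equality at $x'$. Extend the chain by a step there, and repeat the argument from $x'$. By Lemma 3.4 the process stops, and it can stop only at an end of $J$. There $v\le Tf=u$. Since $v-u$ never decreased, the original chain satisfies $v(f;x)\le u(x)$. Taking the supremum gives $Tf\le u$ on $J$. □

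## 4. A Difference with the Optimal Modulus

It remains to make the convex majorant positively homogeneous. We use a patching argument in the manner of Richberg [14].

**Theorem 4.1.** *For each $n\ge2$ there is a subadditive difference $\boxminus$, commuting with orthogonal mappings, whose modulus satisfies*
$$\omega(\varepsilon)\le C_n\,\varepsilon(1+\log(1/\varepsilon))\qquad(0<\varepsilon\le1).$$
*In particular, $\boxminus$ is continuous on $\mathcal K\times\mathcal K$. Moreover, for all $U,V\in\mathcal K$ and $d\in R^n$,*
$$\min_{v\in U\boxminus V}\langle v,d\rangle\le\delta^*(d|U)-\delta^*(d|V)\le\max_{v\in U\boxminus V}\langle v,d\rangle.\tag{4.1}$$

*Proof.* For $f\in X$ put $\kappa(f)=\sup_D(Tf-f)$. By Theorem 3.1, $\kappa$ is a finite nonnegative sublinear functional that vanishes on sublinear functions. For a unit vector $u$ define
$$P_uf(x)=\langle u,x\rangle\Big[Tf\Big(\frac x{\langle u,x\rangle}\Big)+2\kappa(f)\Big]$$
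on the open convex cone $\{x:\langle u,x\rangle>|x|/2\}$. This expression is convex and positively homogeneous in $x$, and sublinear in $f$. It satisfies
$$f(x)+2\kappa(f)\langle u,x\rangle\le P_uf(x)\le f(x)+3\kappa(f)\langle u,x\rangle.\tag{4.2}$$
Let $Pf(0)=0$. For $x\ne0$, let $Pf(x)$ be the supremum of all values $P_uf(x)$ that are defined. Then
$$f(x)+2\kappa(f)|x|\le Pf(x)\le f(x)+3\kappa(f)|x|,\tag{4.3}$$
and (P2) and (P3) hold.

By (4.2), a vector $u$ with $\langle u,x\rangle\le\frac23|x|$ contributes no more than $u=x/|x|$. Hence, near any $x_0\ne0$, $Pf$ is the supremum of the fixed family of convex functions $P_uf$ with $\langle u,x_0\rangle\ge\frac35|x_0|$. So $Pf$ is locally convex away from 0, and it is continuous at 0 by (4.3). It is therefore convex on every segment that misses 0. Since $n\ge2$, continuity extends this to all segments. Thus (P1) holds, and Lemma 2.1 provides a subadditive difference $\boxminus$. It inherits orthogonal covariance from $T$.

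Let $U,V\subseteq B$ with $d_H(U,V)\le\varepsilon$, and put $f=\delta^*(\cdot|U)-\delta^*(\cdot|V)$. Then $f/2$ is 1-Lipschitz and $|f/2|\le\varepsilon$ on $D$. By Theorem 3.1(3) and (4.3),
$$\|U\boxminus V\|\le\varepsilon+3\kappa(f)\le C_n\varepsilon(1+\log(1/\varepsilon)).$$
Continuity follows from (2.1) and (D3).

The right inequality of (4.1) is $f\le Pf$. For the left one, let $|d|=1$. Then, for any $f\in X$,
$$f(d)+Pf(-d)\ge f(d)+f(-d)+2\kappa(f)\ge Tf(d)+Tf(-d)\ge2Tf(0)\ge0 .\qquad\square$$

**Remark 4.1.** Neither of $U\boxminus V$ and $U\dot-V$ always contains the other. The proof of Theorem 2.2 gives pairs of segments with $\|U\dot-V\|\ge1/2$ and $\|U\boxminus V\|\to0$. On the other hand, (4.1) gives $\{0\}\boxminus V\supseteq-V$, and by Theorem 2.2 this inclusion is strict for some $V$.

## 5. Fritz John and KKT Necessary Conditions

A function $f$ is quasidifferentiable at $x$ if its directional derivative exists and has the form
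$$f'(x;\cdot)=\delta^*(\cdot|\underline\partial f(x))-\delta^*(\cdot|-\overline\partial f(x))$$
with $\underline\partial f(x),\overline\partial f(x)\in\mathcal K$. For a subadditive difference $\ominus$, put
$$\partial^\ominus f(x)=\underline\partial f(x)\ominus(-\overline\partial f(x)).$$
By Lemma 2.1, this set does not depend on the choice of quasidifferential. It equals $\{\nabla f(x)\}$ for differentiable $f$ and the usual subdifferential for convex $f$. It also obeys the sum rule $\partial^\ominus(f+g)(x)\subseteq\partial^\ominus f(x)+\partial^\ominus g(x)$.

We study the program
$$(P)\qquad\text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)\le0,\ i=1,\dots,m,\quad h_j(x)=0,\ j=1,\dots,p.$$
For a feasible point $\bar x$, let $I=\{0\}\cup\{i\ge1:f_i(\bar x)=0\}$.

By (4.1), $\partial^\boxminus f(x)$ is a convexificator in the sense of Demyanov and Jeyakumar [3]. The next proof uses nothing else about this set, and it is a fixed point argument of a known type, compare [6].

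**Theorem 5.1.** *Let $\bar x$ be a local minimizer of (P). Suppose that each function $\varphi$ among the $f_i,h_j$ is continuous near $\bar x$, is quasidifferentiable at $\bar x$, and satisfies*
$$\varphi(\bar x+d)=\varphi(\bar x)+\varphi'(\bar x;d)+o(|d|).\tag{5.1}$$
*Then there are $\lambda_i\ge0$, $i\in I$, and $\mu_j\in R$, not all zero, with*
$$0\in\sum_{i\in I}\lambda_i\partial^\boxminus f_i(\bar x)+\sum_{j=1}^p\mu_j\partial^\boxminus h_j(\bar x).\tag{5.2}$$

*Proof.* Suppose that no such multipliers exist. For each $s\in\{-1,1\}^p$, the convex hull of the sets $\partial^\boxminus f_i(\bar x)$, $i\in I$, and $s_j\partial^\boxminus h_j(\bar x)$, $j\le p$, is compact and misses 0. Choose $d_s$ whose inner product with every point of this hull is at most $-1$. For $t\in[-1,1]^p$ put
$$d(t)=\sum_s\Big(\prod_{j=1}^p\frac{1+s_jt_j}2\Big)d_s .$$
By (4.1), $f_i'(\bar x;d(t))\le-1$ on the whole cube for $i\in I$, and $\pm h_j'(\bar x;d(t))\le-1$ on the face $t_j=\pm1$.

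For small $\alpha>0$, continuity and (5.1) show that all points $\bar x+\alpha d(t)$ satisfy the inequality constraints and have objective value below $f_0(\bar x)$. Moreover, $\pm h_j(\bar x+\alpha d(t))<0$ on the face $t_j=\pm1$. The Poincaré–Miranda theorem states that $p$ continuous functions on the cube with these boundary signs have a common zero. This contradicts local minimality. □

The hypotheses of [17, Theorem 2.3] imply (5.1). Indeed, upper semi-continuity of the Demyanov sum bounds the directional derivatives near $\bar x$, so the continuous data are Lipschitz there. Weak Pareto minimizers of multi-objective programs are covered by the same proof, with all objectives placed in $I$.

**Corollary 5.1.** *In Theorem 5.1, assume also that $0\in\sum_j\mu_j\partial^\boxminus h_j(\bar x)$ only for $\mu=0$. Assume further that some vector $v$ is orthogonal to every $\partial^\boxminus h_j(\bar x)$ and satisfies $\delta^*(v|\partial^\boxminus f_i(\bar x))<0$ for $i\in I\setminus\{0\}$. Then (5.2) holds with $\lambda_0=1$.*

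*Proof.* If $\lambda_0=0$, the inner product of (5.2) with $v$ gives $\lambda_i=0$ for all $i$. The first assumption then gives $\mu=0$, a contradiction. □

For any subadditive difference, define the *Fritz John residual* at $\bar x$ as
$$\min\Big\{\operatorname{dist}\Big(0,\sum_{i\in I}\lambda_i\partial^\ominus f_i(\bar x)+\sum_j\mu_j\partial^\ominus h_j(\bar x)\Big):\lambda_i\ge0,\ \sum_i\lambda_i+\sum_j|\mu_j|=1\Big\}.$$
Suppose that all sub- and superdifferentials lie in $B$. An *$\varepsilon$-perturbation* replaces each of them by a compact convex subset of $B$ at Hausdorff distance at most $\varepsilon$, and keeps $I$ fixed.

**Theorem 5.2.** (1) *For $\boxminus$ and $0<\varepsilon\le1$, an $\varepsilon$-perturbation changes the residual by at most $2C_n\varepsilon(1+\log(1/\varepsilon))$.*

(2) *For every subadditive difference and all sufficiently small $\varepsilon$, there are an unconstrained problem and an $\varepsilon$-perturbation that changes its residual from $\frac{n-1}5\varepsilon\log(1/\varepsilon)$ to $0$.*

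*Proof.* Part (1) follows from (2.1) and Theorem 4.1.

For (2), put $s=\frac{n-1}5\varepsilon\log(1/\varepsilon)$. For small $\varepsilon$ we have $\varepsilon<s<1/2$, and Theorem 2.1 gives $\omega(2\varepsilon)>2s$. So there are $U,V\subseteq\frac12B$ with $d_H(U,V)\le\varepsilon$ and $\|U\ominus V\|>s$. By Lemma 2.1, $\delta^*(\cdot|U\ominus V)\ge-\varepsilon|\cdot|$, so $U\ominus V$ meets $\varepsilon B$. Being convex, it contains a point $a$ with $|a|=s$.

The pair $[V-a,-V]$ is a quasidifferential of the linear function $-\langle a,\cdot\rangle$, whose residual is $s$. Its $\varepsilon$-perturbation $[U-a,-V]$ gives the set $(U\ominus V)-a$, which contains 0. □

**Remark 5.1.** Hausdorff convergence of the quasidifferentials cannot be weakened to upper semi-continuity, whichever difference is used. Let $f(x)=|x|^2\sin(1/|x|)$ and $f(0)=0$. Choose the quasidifferential $[\{\nabla f(x)\},\{0\}]$ for $x\ne0$ and $[2B,2B]$ at 0. This mapping is upper semi-continuous, but $\partial^\ominus f=\{\nabla f\}$ is not upper semi-continuous at 0. The Demyanov difference and the quasi-difference of $2B$ with itself both equal $\{0\}$, so the example also shows that [17, Theorem 3.1] needs a further hypothesis. That theorem is not used here.
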